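# Sharp oracle bounds for exact penalty subproblems in convex mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** In this work, we measure the cost of the global minimization performed at each iteration of the exact penalty algorithm of Lucidi and Rinaldi. The objective is convex and given by a first-order oracle, the feasible set is known, and the global solver is not told whether the penalty is exact. Up to polynomial factors, a problem with $n$ integer variables can be solved directly with $2^n$ oracle calls. We show that $(2r/(r-1))^n$ calls suffice for the penalized problem when a monotone separable penalty is at least $r>1$ times an exact one, and that no smaller base is valid for all such penalties. When the parameter of the logarithmic penalty is a fixed factor $K>1$ below an exact value $\bar\varepsilon$, the optimal base is instead asymptotic to $2c(K)\log(1/\bar\varepsilon)$ as $\bar\varepsilon\to0$, with $c(K)$ explicit. With this penalty and any deterministic oracle-based global solver, the algorithm needs $2^{\Omega(n\log\log n)}$ evaluations on a zero-one problem with a convex $n$-Lipschitz objective.

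**Keywords** Mixed-integer programming · Exact penalty functions · Oracle complexity · Lower bounds

## 1 Introduction

Integrality constraints are often removed from an optimization model by relaxing them and charging a penalty for fractional values. The idea goes back to Raghavachari [15], and it was carried over to nonlinear problems in [7]. In [10,16], further penalty terms were studied, among them a logarithmic term and a power term. In [11], Lucidi and Rinaldi built an algorithm, called EXP-MIP, on these two terms. Each iteration asks a global solver for an approximate minimizer of the penalized problem, and a test then decides whether to multiply the penalty parameter $\varepsilon$ by a constant $\sigma\in(0,1)$. The aim is to avoid values of $\varepsilon$ much smaller than exactness requires. The analysis in [11] concerns convergence and does not count the work of the global solver.

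For a convex objective, the cost of the original problem is well understood. In [3,4], the number of first-order oracle calls was shown to be $2^n$ up to polynomial factors, where $n$ is the number of integer variables (see [9] for function-value oracles). For the penalized problem, we know of no bound that takes exactness into account. The closest results concern piecewise-linear approximation. In [12], a separable concave function is approximated within a given factor, one coordinate at a time. The number of pieces per coordinate grows with the logarithm of the ratio between the largest and smallest scales to be resolved. In [14], the number of cuts needed for uniform approximation of a convex quadratic is expressed as a covering number. The accumulation of branch-and-bound boxes where the objective is nearly optimal was studied in [6].

In this work, we determine how the cost of the penalized problem depends on the margin between the penalty in use and an exact one. We assume a convex objective, a known compact convex set, and a penalty that is a sum of nondecreasing functions of the distances to the integers. The solver must be correct whether or not the penalty is exact, as it must be in EXP-MIP. Ignoring polynomial factors, we prove the following.

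- A margin of a factor $r>1$ in the *value* of the penalty gives cost at most $(2r/(r-1))^n$. Multiples of the logarithmic term show that this base is optimal.
- A margin of a fixed factor in the *parameter* of the logarithmic term gives no constant base. The optimal base grows like $\log(1/\bar\varepsilon)$, and we find the leading constant.
- For concave penalties with finite slope, the cost falls to $2^n$ if and only if a multiple of the $\ell_1$ distance to the integers lies between the two penalties.

The lower bounds hold for zero-one problems on the cube, for every $n$, and for randomized solvers. The upper bounds allow general integer variables and continuous variables. We also deduce that, with the logarithmic term, the finite updating property of [11] cannot be strengthened to an evaluation bound comparable with complete enumeration.

In Sect. 2 we fix the model and prove a general lower bound. In Sect. 3 we describe an algorithm model that yields upper bounds. In Sect. 4 we apply both to specific penalty terms. Finally, in Sect. 5 we draw the consequences for EXP-MIP.

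## 2 A general lower bound

Our object is the problem

$$f^*=\min_{x\in W}f(x),\qquad W=\{x\in C:\ x_1,\dots,x_n\in\mathbb Z\},\tag{1}$$

where $C\subset\mathbb R^d$ and $d\ge n\ge1$. Let $\langle\xi\rangle$ be the distance from $\xi\in\mathbb R$ to the nearest integer, and put $t(x)=(\langle x_1\rangle,\dots,\langle x_n\rangle)$. A *profile* is a continuous nondecreasing function $h:[0,1/2]\to\mathbb R_+$ that vanishes at $0$ and nowhere else. It defines the penalized problem

$$\min_{x\in C}\ f(x)+\psi(x),\qquad \psi(x)=H(t(x)),\qquad H(t)=\sum_{i=1}^n h(t_i).\tag{2}$$

Up to additive constants, the terms (24) and (25) of [11], with integer bounds on the variables, correspond to

$$h^{\log}_\varepsilon(t)=\log(1+t/\varepsilon),\qquad h^{\rm pow}_\varepsilon(t)=\frac{(t+\varepsilon)^p-\varepsilon^p}{\varepsilon}\quad(0<p<1).\tag{3}$$

We call a profile *exact* if the optimal value of (2) is $f^*$. We always consider two profiles $\bar h\le h$, and we write $\bar H,\bar\psi$ for the functions built from $\bar h$. If $\bar h$ is exact and $h>\bar h$ on $(0,1/2]$, then (1) and (2) have the same minimizers.

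Two assumptions define the model.

**Assumption 1** The set $C\subseteq[-D,D]^d$, with $D\ge1$, is compact and convex, and $W\neq\emptyset$. The function $f:\mathbb R^d\to\mathbb R$ is convex and $|f|\le B$ on $C$. The required accuracy is $\delta\in(0,B]$.

**Assumption 2** All data except $f$ are known. An oracle call at a point $y$ returns $f(y)$ and a subgradient of $f$ at $y$. Only oracle calls are counted.

A *solver* is an algorithm that returns a $\delta$-global minimizer of (2) for every such $f$ and every oracle for $f$. A randomized solver must do so with probability at least $2/3$. We study the number of calls that a solver makes on instances for which $\bar h$ is exact.

*Remark 1* Exactness is a hypothesis here, because it can fail when there are continuous variables. Take $n=1$, $C=\{x\in\mathbb R^2:x_2^2\le x_1(1-x_1)\}$ and $f(x)=x_2$. Then $f^*=0$, while $h(t)-\sqrt{t(1-t)}<0$ for small $t>0$ and every profile in (3). Thus Proposition 1 of [11] needs an additional condition on $C$.

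We now build the hard instance. Suppose that $\bar h$ is concave, with finite slope $\lambda^*=\bar h'(0)$. On $[0,1]$, put $g(\xi)=h(\langle\xi\rangle)$ and $\bar g(\xi)=\bar h(\langle\xi\rangle)$. The function $\bar g$ is concave. Let $\mathcal L$ be the compact set of affine functions with slope in $[-\lambda^*,\lambda^*]$ that majorize $\bar g$ on $[0,1]$ and touch it. For $\ell\in\mathcal L^n$, write $\ell(y)=\sum_i\ell_i(y_i)$. The *test problem* is

$$d=n,\qquad C=[0,1]^n,\qquad B=nh(1/2)+2\delta,\qquad \bar f(y)=\max_{\ell\in\mathcal L^n}\,(-\ell(y)).\tag{4}$$

The function $\bar f$ is convex and $\lambda^*$-Lipschitz in the $\ell_1$ norm, and it equals $-\bar\psi$ on $C$. Hence $f^*=0$ and $\bar h$ is exact.

Given $s>0$, we call a finite Borel measure $\mu$ on $[0,1]$ *$s$-admissible* if

$$\int e^{s(g(\xi)-\ell(\xi))}\,d\mu(\xi)\le1\qquad\forall\,\ell\in\mathcal L.\tag{5}$$

We denote its total mass by $|\mu|$. Condition (5) is modelled on the dual constraint in rate-distortion theory [5]. The proof below perturbs a fixed instance where the solver has not looked, a standard device used in [2] for Lipschitz functions.

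**Theorem 1** *Let $\bar h\le h$ be profiles, with $\bar h$ concave and $\bar h'(0)<\infty$, and let $\mu$ be $s$-admissible. There is an oracle for the test problem on which every solver makes, in expectation, at least*

$$\tfrac23\,e^{-2s\delta}\,|\mu|^n-1$$

*calls.*

*Proof* For each $y$, select measurably a maximizer $\ell^y$ in (4). The oracle for $\bar f$ answers with the value and gradient of $-\ell^y$ at $y$. We say that $y$ *detects* a point $x\in C$ if $\ell^y(x)<\psi(x)+2\delta$. By (5), the product measure $\mu^n$ satisfies

$$\mu^n\{x:\ y\text{ detects }x\}\le e^{2s\delta}\int e^{s(\psi-\ell^y)}\,d\mu^n\le e^{2s\delta}.\tag{6}$$

For $x\in C$, define

$$f_x(y)=\max_{\ell\in\mathcal L^n}\Big(-\ell(y)-\max\{0,\ \psi(x)+2\delta-\ell(x)\}\Big).$$

This function is convex and $\lambda^*$-Lipschitz in the $\ell_1$ norm, and

$$f_x\le\bar f,\qquad f_x(x)+\psi(x)\le-2\delta.\tag{7}$$

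The choice $\ell_i\equiv\bar h(1/2)$ shows that $f_x\ge-B$. Hence $f_x$ satisfies Assumption 1.

If $y$ does not detect $x$, then $-\ell^y\le f_x\le\bar f$ everywhere, with equality at $y$. The answer given for $\bar f$ at $y$ is therefore valid for $f_x$. We let the oracle for $f_x$ give this answer at all such points.

Fix the random choices of the solver. Suppose that on $\bar f$ it makes $N$ calls and returns $\hat y\in C$. If neither $\hat y$ nor any queried point detects $x$, the run on $f_x$ is the same, and

$$f_x(\hat y)+\psi(\hat y)=\psi(\hat y)-\bar\psi(\hat y)\ge0.$$

By (7), the solver then fails on $f_x$. So each $x\in C$ is detected by one of these $N+1$ points with probability at least $2/3$. Integrating over $x$ and using (6), we obtain $\frac23|\mu|^n\le e^{2s\delta}(\mathbb EN+1)$. □

*Remark 2* A similar bound holds for branch-and-bound methods that relax the penalty separately from the objective. Suppose that the cube is covered by closed convex sets $S$, each carrying a continuous convex function $\chi\le\psi$ with $\bar f+\chi\ge-\delta$ on $S$. If $\mu^n(S)>0$, let $\mathbb E$ denote the $\mu^n$-average over $S$, and let $y$ be the barycenter. Then

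$$\mathbb E\psi\ge\chi(y)\ge\ell^y(y)-\delta=\mathbb E\ell^y-\delta.$$

Jensen's inequality and (5) give $1\ge\mu^n(S)\,\mathbb Ee^{s(\psi-\ell^y)}\ge\mu^n(S)e^{-s\delta}$. So at least $e^{-s\delta}|\mu|^n$ sets are needed. Neither this bound nor Theorem 1 applies to methods that combine the formulas for $f$ and $\psi$ algebraically.

## 3 A sandwich algorithm model

In this section, we describe a deterministic solver. Its purpose is to show that the lower bounds are tight, and it is not meant for computation.

A *piece* is a pair $(P,\pi)$, where $P=\prod_i[0,\tau_i]\subseteq[0,1/2]^n$ and $\pi$ is an affine function with nonnegative slopes such that $\pi\ge\bar H$ on $P$. A finite set $\mathcal F$ of pieces is a *sandwich family* if, for every $t\in[0,1/2]^n$ with $H(t)\le2B$, some $(P,\pi)\in\mathcal F$ satisfies

$$t\in P,\qquad \pi(t)\le H(t)+\delta/3.\tag{8}$$

With each piece we associate the value

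$$v(P,\pi)=\min\{f(x)+\pi(t(x)):\ x\in C,\ t(x)\in P,\ \pi(t(x))\le3B\},\tag{9}$$

which is $+\infty$ when the constraints are infeasible.

**Sandwich Algorithm**

**Data.** A sandwich family $\mathcal F$.

**Step 1.** Find $\hat x\in W$ with $f(\hat x)\le f^*+\delta/3$.

**Step 2.** For each $(P,\pi)\in\mathcal F$, find $w(P,\pi)$ with $v(P,\pi)\le w(P,\pi)\le v(P,\pi)+\delta/3$.

**Step 3.** If $w(P,\pi)\ge f(\hat x)-\delta/3$ for all pieces, return $\hat x$. Otherwise, return the best point for (2) in a sufficiently fine finite net of $C$.

From now on, we set $T=d^2\log(2dDB/\delta)$. We first bound the cost of Steps 1 and 2 by the centerpoint method of [4]. We include the argument because the fibers in (9) may have empty interior. It uses the mixed-integer Helly theorem [1,8]: a finite family of convex sets has a common point in $\mathbb Z^n\times\mathbb R^d$ whenever every subfamily of at most $2^n(d+1)$ sets has one.

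**Lemma 1** *If (9) is feasible, a feasible point with value at most $v(P,\pi)+\delta/3$ can be found with $O(2^nT)$ calls.*

*Proof* Introduce variables $z\in\mathbb Z^n$ and replace $t_i(x)$ by $|x_i-z_i|$. Since $\tau_i\le1/2$, this does not change the problem. We now minimize a convex function $F(z,x)$ over the mixed-integer points of a known compact convex set $S$. On $S$ we have $-B\le F\le4B$, and one call gives a value and a subgradient of $F$.

There are at most $(2D+2)^n$ nonempty fibers with $z$ integer. By John's theorem, in suitable coordinates on its affine hull, each fiber contains a unit ball and lies in a ball of radius $d$. Put $\gamma=\delta/(15B)$, choose in each fiber a $\gamma$-net of at most $(1+2d/\gamma)^d$ points, and let $Y$ be the union of these nets.

Shrink an optimal fiber by the factor $\gamma$ about a minimizer. The resulting set contains a ball of radius $\gamma$, hence a point of $Y$. By convexity, this point has value at most $v(P,\pi)+\delta/3$.

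We maintain a set $Y'$ of candidates, initially $Y$. Let $q=2^n(d+1)$, and consider the convex hulls of the subsets of $Y'$ with more than $(1-1/q)|Y'|$ elements. Any $q$ of them share a point of $Y'$. Hence all of them share a mixed-integer point $y\in S$. Every closed halfspace containing $y$ then contains at least $|Y'|/q$ candidates.

We compute a subgradient $\zeta$ of $F$ at $y$ and delete all $y'\in Y'$ with $\zeta^{\top}(y'-y)\ge0$. Each deleted point satisfies $F(y')\ge F(y)$. After at most $1+q\log|Y|=O(2^nT)$ calls no candidate remains, and the best queried point is at least as good as every point of $Y$. □

**Theorem 2** *Under Assumptions 1 and 2, the Sandwich Algorithm is a solver. If $\bar h$ is exact, it makes $O(2^nT|\mathcal F|)$ calls.*

*Proof* Suppose that the test at Step 3 is passed, and let $x\in C$. If $\psi(x)>2B$, then $f(x)+\psi(x)>f(\hat x)$. Otherwise, take a piece satisfying (8) at $t(x)$. The point $x$ is feasible in (9), so

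$$f(x)+\psi(x)\ge v(P,\pi)-\delta/3\ge w(P,\pi)-2\delta/3\ge f(\hat x)-\delta.$$

Since $\psi(\hat x)=0$, the output is correct.

Suppose that the test is not passed. As $f$ is convex with $|f|\le B$, and $\psi$ is uniformly continuous, shrinking $C$ about a minimizer of (2) by a small factor independent of $f$ gives a set of $\delta$-global minimizers. A sufficiently fine net meets every such set, so the output is again correct.

Finally, let $\bar h$ be exact. Then $v(P,\pi)\ge\min_C(f+\bar\psi)=f^*\ge f(\hat x)-\delta/3$ for every piece, and the test is passed. Step 1 is Problem (9) for the piece $(\{0\},0)$, so Lemma 1 gives the bound. □

## 4 Sharp bounds for the penalty terms

We need one tool for each direction. For upper bounds, we use the covering inequality of Rogers and Zong [17]. For convex bodies $G,Q\subset\mathbb R^m$, it states that $G$ can be covered by at most

$$\theta_m\,\frac{\operatorname{vol}(G-Q)}{\operatorname{vol}(Q)}\tag{10}$$

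translates of $Q$. Here $G-Q=\{a-b:a\in G,\ b\in Q\}$, and $\theta_m=O(m\log(m+1))$ depends only on $m$.

For lower bounds, we construct an admissible measure for the logarithmic term. When $\bar h=h^{\log}_{\bar\varepsilon}$, we use the coordinate $u=\bar h(t)\in[0,\Lambda]$ and the notation

$$\Lambda=\log\Big(1+\frac1{2\bar\varepsilon}\Big),\qquad \Delta(u)=h(t)-\bar h(t),\qquad \phi(v)=e^v-1-v,\qquad\kappa_s=\frac{(s/e)^s}{\Gamma(s)}.$$

The substitution $w=e^v$ shows that

$$\kappa_s\int_{\mathbb R}e^{-s\phi(v)}\,dv=1.\tag{11}$$

For any $a\in\mathbb R$, the function

$$t\longmapsto a-1+e^{-a}(1+t/\bar\varepsilon)=a-1+e^{u-a}=\bar h(t)+\phi(u-a)\tag{12}$$

is an increasing affine majorant of $\bar h$. For $a\in[0,\Lambda]$, it is the tangent at $u=a$.

**Proposition 1** *Let $\bar h=h^{\log}_{\bar\varepsilon}\le h$, and let $s>0$ satisfy $\Lambda_s:=\Lambda-(\log2)/s\ge0$. There is an $s$-admissible measure with*

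$$|\mu|=2\kappa_s\Big(\frac1s+\int_0^{\Lambda_s}e^{-s\Delta(u)}\,du\Big).\tag{13}$$

*Proof* Parametrize each half of $[0,1]$ by $u=\bar g(\xi)$. On each half, let $\nu$ consist of an atom of mass $1/s$ at $u=0$ and the measure $du$ on $[0,\Lambda_s]$. The measure $\mu=\kappa_se^{-s\Delta}\nu$ has mass (13), and condition (5) becomes

$$\int e^{s(\bar g-\ell)}\,d\nu\le1/\kappa_s.\tag{14}$$

The left side is convex in $\ell$. Every $\ell\in\mathcal L$ is a tangent to one of the two branches of $\bar g$, or a convex combination of the two one-sided tangents at $1/2$. By symmetry, it suffices to treat the tangent (12) to the left branch.

Put $\omega(u)=\exp(-s(a-1+e^{u-a}))$. This function is decreasing on $\mathbb R$, and $e^{su}\omega(u)=e^{-s\phi(u-a)}$. The left half contributes to (14) the amount

$$\frac{\omega(0)}s+\int_0^{\Lambda_s}e^{su}\omega(u)\,du\le\int_{-\infty}^{\Lambda_s}e^{su}\omega(u)\,du.$$

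On the right half we have $e^{-s\ell}\le e^{-s\ell(1/2)}=\omega(\Lambda)$. Since $e^{s\Lambda}=2e^{s\Lambda_s}$, this half contributes at most

$$\omega(\Lambda)\frac{e^{s\Lambda_s}}s=\omega(\Lambda)\int_{\Lambda_s}^{\Lambda}e^{su}\,du\le\int_{\Lambda_s}^{\Lambda}e^{su}\omega(u)\,du.$$

Adding the two estimates and using (11), we get (14). □

Our first main result concerns a margin in the value of the penalty. Part (i) does not require concavity. As in the computation of approximate Pareto sets [13], its proof guesses a bound on each term. The sharp base comes from choosing the guesses by a covering of the simplex.

**Theorem 3** *Let $r>1$.*

(i) *Under Assumptions 1 and 2, for any profiles with $h\ge r\bar h$, there is a deterministic solver that makes*

$$O\Big(T^3\Big(\frac{2r}{r-1}\Big)^n\Big)$$

*calls whenever $\bar h$ is exact. The implied constant depends only on $r$.*

(ii) *Let $0<b<2r/(r-1)$, let $\bar\varepsilon$ be sufficiently small in terms of $r$ and $b$, and take $\bar h=h^{\log}_{\bar\varepsilon}$ and $h=r\bar h$. For all $n$ and $\delta$, every solver needs at least $\frac23e^{-2\delta}b^n-1$ expected calls on the test problem.*

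*Proof* (i) Define $\rho\in(1,r)$ by $r/\rho=1+(r-1)/(n+1)$. Then

$$\frac{\rho}{\rho-1}=\Big(1+\frac1n\Big)\frac r{r-1}.$$

Set $U_j=\frac{\delta}{3r}(r/\rho)^j$ for $j=0,\dots,J$, where $J$ is the first index with $U_J\ge2B/r$. For fixed $r$, we have $J=O(n\log(6B/\delta))$.

Let $\Sigma=\{a\in\mathbb R^n_+:\sum_ia_i\le1\}$. For each $j$, apply (10) to $G=U_j\Sigma$ and $Q=-(\rho-1)U_j\Sigma$. Since $G-Q=\rho U_j\Sigma$, we can cover $G$ by at most

$$\theta_n\Big(\frac\rho{\rho-1}\Big)^n\le e\,\theta_n\Big(\frac r{r-1}\Big)^n$$

translates $a+Q$. We keep only those that meet $G$, so that $a\in\rho U_j\Sigma$. Each such $a$ defines the piece

$$P=\{t\in[0,1/2]^n:\ \bar h(t_i)\le a_i\ \ \forall i\},\qquad\pi\equiv\sum_ia_i.$$

Let $H(t)\le2B$. Then $\bar H(t)\le U_J$, and we take the least $j$ with $\bar H(t)\le U_j$. The vector $(\bar h(t_i))_i$ lies in one of the translates $a+Q$ of level $j$. For the corresponding piece, $t\in P$ and $\pi\le\rho U_j$. If $j=0$, then $\rho U_j\le\delta/3$. If $j>0$, then

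$$\rho U_j=rU_{j-1}<r\bar H(t)\le H(t).$$

So the pieces form a sandwich family. Its size is $O(T^2(r/(r-1))^n)$, and Theorem 2 applies.

(ii) Here $\Delta(u)=(r-1)u$. For $\Lambda\ge1$, apply Proposition 1 with $s=\Lambda^{-1/2}\le1$. We get

$$|\mu|=\frac{2(s/e)^s}{\Gamma(s+1)}\Big(1+\frac{1-e^{-(r-1)s\Lambda_s}}{r-1}\Big).$$

As $\bar\varepsilon\to0$, we have $s\to0$ and $s\Lambda_s\to\infty$. Hence $|\mu|\to2r/(r-1)$, and Theorem 1 gives the claim. □

Dividing the parameter of the logarithmic term by $K$ adds at most $\log K$ to the profile. So Theorem 3 gives no uniform base for the update used in [11], and our second main result shows that none exists. For $K>1$, define

$$c(K)=\max_{s>0}\ \kappa_sK^{-s}=\max_{s>0}\ \frac{1}{\Gamma(s)}\Big(\frac{s}{eK}\Big)^s.\tag{15}$$

The function being maximized tends to zero at both ends of $(0,\infty)$, so a maximizer $s_K$ exists. For example, $c(2)\approx0.19$ and $c(10)\approx0.09$.

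**Theorem 4** *Fix $K>1$ and $\eta>0$. Let $\bar h=h^{\log}_{\bar\varepsilon}$ and $h=h^{\log}_{\bar\varepsilon/K}$, with $\bar\varepsilon$ sufficiently small in terms of $K$ and $\eta$. The following hold for every $n$.*

(i) *Every solver needs at least $\frac23e^{-2s_K\delta}\,(2c(K)\Lambda)^n-1$ expected calls on the test problem.*

(ii) *Under Assumptions 1 and 2, there is a deterministic solver that makes $O\big(T\,(2(c(K)+\eta)\Lambda)^n\big)$ calls whenever $\bar h$ is exact. The implied constant depends only on $K$ and $\eta$.*

*Proof* We have $\Delta(u)=\log(K-(K-1)e^{-u})$. This expression does not depend on $\bar\varepsilon$, and it increases from $0$ to $\log K$ on $[0,\infty)$.

(i) Whenever $s\Lambda\ge\log2$, Proposition 1 gives

$$|\mu|\ge2\kappa_sK^{-s}\Big(\frac1s+\Lambda_s\Big)\ge2\kappa_sK^{-s}\Lambda.\tag{16}$$

Take $s=s_K$ and apply Theorem 1.

(ii) Let $N_n$ be the least size of a set $A\subset\mathbb R^n$ such that, for every $u\in[0,\Lambda]^n$, some $a\in A$ satisfies

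$$\sum_i\phi(u_i-a_i)\le\sum_i\Delta(u_i).\tag{17}$$

For each $a\in A$, take $P=[0,1/2]^n$ and let $\pi$ be the sum of the functions (12) with parameters $a_i$. By (17), these pieces form a sandwich family. By Theorem 2, it suffices to prove that $N_n=O(((c(K)+\eta)\Lambda)^n)$.

We start with one coordinate. Since $\phi'(0)=0<\Delta'(0)$, there is $\gamma>0$ such that $\phi\le\Delta$ on $[0,\gamma]$. If $a$ is obtained by rounding $u$ down to a multiple of $\gamma$, then $\phi(u-a)\le\Delta(u-a)\le\Delta(u)$. Hence $N_1\le1+\Lambda/\gamma$.

Next we treat blocks of $m$ coordinates, with $m$ large. Consider the convex body

$$Q=\Big\{v\in\mathbb R^m:\ \sum_i\phi(v_i)\le m\log K-1\Big\}.$$

Let $s=s_K$, and let $V_1,\dots,V_m$ be independent random variables with density $\kappa_se^{-s\phi}$. Differentiating (11) and using the optimality of $s_K$, we find

$$\mathbb E\,\phi(V_1)=\frac{d}{ds}\log\kappa_s=\log K.$$

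The variance of $\phi(V_1)$ is finite and positive. By the central limit theorem, the event

$$m\log K-\sqrt m\le\sum_i\phi(V_i)\le m\log K-1$$

has probability at least some $p_0>0$ for all large $m$. On this event the joint density is at most $c(K)^me^{s\sqrt m}$. Therefore

$$\operatorname{vol}(Q)\ge p_0\,e^{-s\sqrt m}\,c(K)^{-m}.$$

We can thus fix $m$, depending only on $K$ and $\eta$, so that $\theta_m/\operatorname{vol}(Q)<(c(K)+\eta)^m$. We also fix $M$ with $\Delta(M)\ge\log K-1/m$.

By (10), the cube $[0,\Lambda]^m$ is covered by at most $\theta_m(\Lambda+\operatorname{diam}Q)^m/\operatorname{vol}(Q)$ translates $a+Q$. If $u\in a+Q$ and all $u_i\ge M$, then (17) holds. Points with some $u_i<M$ are handled by rounding each coordinate as above, which needs at most $m(1+M/\gamma)(1+\Lambda/\gamma)^{m-1}$ further vectors. This last number is of lower order in $\Lambda$, so

$$N_m\le((c(K)+\eta)\Lambda)^m$$

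for all large $\Lambda$. Finally, write $n=jm+k$ with $0\le k<m$. Taking Cartesian products gives $N_n\le N_m^{\,j}N_1^{\,k}$, and the required bound follows. □

We finally determine the margin at which the base falls to $2$.

**Proposition 2** *Let $\bar h\le h$ be concave profiles with $\lambda^*=\bar h'(0)<\infty$.*

(i) *If $h(1/2)\ge\lambda^*/2$, then, under Assumptions 1 and 2, some solver makes $O(2^nT)$ calls whenever $\bar h$ is exact.*

(ii) *If $h(1/2)<\lambda^*/2$, there is $b>2$ such that, for each fixed $\delta$, every solver needs $\Omega(b^n)$ expected calls on the test problem.*

*Proof* (i) Concavity gives $\bar h(t)\le\lambda^*t\le h(t)$. So the single piece $([0,1/2]^n,\ \lambda^*\sum_it_i)$ is a sandwich family.

(ii) Fix $\lambda_1$ with $2h(1/2)<\lambda_1<\lambda^*$. For large $s$, let $\mu$ have atoms of mass $w=1-2e^{-s\lambda_1/2}$ at $0$ and at $1$, and an atom of mass $e^{-sh(1/2)}$ at $1/2$. Then

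$$|\mu|=2-4e^{-s\lambda_1/2}+e^{-sh(1/2)}>2.$$

By symmetry, it suffices to check (5) for $\ell(\xi)=\beta(\lambda)+\lambda\xi$ with $0\le\lambda\le\lambda^*$, where $\beta(\lambda)=\max_{\xi\in[0,1]}(\bar g(\xi)-\lambda\xi)$. The function $\beta$ is nonnegative and nonincreasing, and $\beta(\lambda_1)>0$. The integral in (5) equals

$$e^{-s\beta(\lambda)}\big(w+we^{-s\lambda}+e^{-s\lambda/2}\big).$$

For $\lambda\ge\lambda_1$, it is at most $w+2e^{-s\lambda_1/2}=1$. For $\lambda<\lambda_1$, it is at most $3e^{-s\beta(\lambda_1)}$, which is below $1$ for large $s$. Theorem 1 now applies. □

## 5 Consequences for the EXP-MIP Algorithm

We recall the algorithm of [11] for a Lipschitz objective, with its scaling parameter equal to one. Let $F_k$ be the objective of (2) for the profile $h^{\log}_{\varepsilon^k}$. Iteration $k$ computes a $\delta^k$-global minimizer $x^k$ of $F_k$ and its rounding $z^k$. If $x^k\notin W$ and

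$$F_k(x^k)-F_k(z^k)\le\varepsilon^k\|x^k-z^k\|,\tag{18}$$

then $\varepsilon^k$ is multiplied by $\sigma$. Otherwise $\delta^k$ is multiplied by $\sigma$. Here $\|\cdot\|$ may be any norm not exceeding the $\ell_1$ norm.

On the test problem, this rule keeps the parameter in the expensive range of Theorem 4.

**Corollary 1** *Let $\bar\varepsilon\le\min\{\varepsilon^0,1/2\}$. Run EXP-MIP with the logarithmic term on $C=[0,1]^n$ and the objective $\bar f$ built from $\bar h=h^{\log}_{\bar\varepsilon}$. Let the points $x^k$ be computed by any deterministic oracle method that is correct for all convex functions with $\ell_1$ Lipschitz constant $1/\bar\varepsilon$. The method may reuse earlier evaluations. Then:*

(i) *$\varepsilon^k>\sigma\bar\varepsilon/2$ for every $k$, and there is a first iteration $\bar k$ at which the penalty is exact;*

(ii) *by the end of iteration $\bar k$, the number of oracle calls is at least*

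$$e^{-2\delta^0}\Big(\frac\sigma e\,\log\Big(1+\frac1{2\bar\varepsilon}\Big)\Big)^n-1.$$

*Proof* (i) The function $F_k$ vanishes on $W$, and the penalty is exact if and only if $\varepsilon^k\le\bar\varepsilon$. If $\varepsilon^k\le\bar\varepsilon/2$, then, for $t\in[0,1/2]$,

$$h^{\log}_{\varepsilon^k}(t)-\bar h(t)\ge\log\Big(1+\frac t{\bar\varepsilon+t}\Big)\ge\log(1+t)\ge t/2.$$

Since $\varepsilon^k\le1/4$, inequality (18) then fails at every $x^k\notin W$. So the parameter is reduced only from values above $\bar\varepsilon/2$, which proves the first claim.

Suppose that $\varepsilon^k>\bar\varepsilon$ for all $k$. Then $\varepsilon^k$ is eventually constant, $\delta^k\to0$, and $\min_CF_k$ is eventually a negative constant. Hence $F_k(x^k)<0$ for large $k$. It follows that $x^k\notin W$ and (18) holds, so the parameter is reduced again, a contradiction.

(ii) We use the construction in the proof of Theorem 1, with $h=h^{\log}_{\sigma\bar\varepsilon/2}$ and $\delta=\delta^0$. Since $\Lambda\ge\log2$, inequality (16) with $s=1$ and $K=2/\sigma$ gives $|\mu|\ge\sigma\Lambda/e$.

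Suppose that fewer calls are made than claimed, counting those needed for (18). By (6), some $x\in C$ is detected neither by a queried point nor by $x^{\bar k}$. The run on $f_x$ then produces the same $x^{\bar k}$. As $\varepsilon^{\bar k}\le\bar\varepsilon$, this point has nonnegative penalized value. As $\varepsilon^{\bar k}>\sigma\bar\varepsilon/2$, (7) shows that the penalized value of $x$ is at most $-2\delta^0<-\delta^{\bar k}$. This contradicts the correctness of the method. □

For fixed $\varepsilon^0,\delta^0,\sigma$, the choice $\bar\varepsilon=1/n$ gives a convex $n$-Lipschitz objective that requires $2^{\Omega(n\log\log n)}$ evaluations. The choice $\bar\varepsilon=2^{-n}$ gives $n^{n-o(n)}$ evaluations. Complete enumeration solves either problem with $2^n$.

Table 1 compares several ways of moving past an exact value $\bar\varepsilon$. Its first and last rows are Theorem 4 and Proposition 2. The other two follow from Theorem 3(i). Indeed, $(t+\varepsilon)^p-\varepsilon^p$ is nonincreasing in $\varepsilon$, so $h^{\rm pow}_{\sigma\bar\varepsilon}\ge h^{\rm pow}_{\bar\varepsilon}/\sigma$. Also, $(1+t/\bar\varepsilon)^2\le1+t/\bar\varepsilon^2$ when $\bar\varepsilon\le1/4$ and $0\le t\le1/2$, so $h^{\log}_{\bar\varepsilon^2}\ge2h^{\log}_{\bar\varepsilon}$.

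**Table 1** Worst-case cost of one penalized problem, over convex instances for which $\bar\varepsilon$ is exact

| Penalty term | Parameter $\varepsilon$ | Base of the exponential in $n$ |
|---|---|---|
| Logarithmic | $\sigma\bar\varepsilon$ | $(2c(1/\sigma)+o(1))\log(1/\bar\varepsilon)$ as $\bar\varepsilon\to0$ |
| Power | $\sigma\bar\varepsilon$ | At most $2/(1-\sigma)$ |
| Logarithmic | $\bar\varepsilon^2$, with $\bar\varepsilon\le1/4$ | At most $4$ |
| Logarithmic | Any $\varepsilon\le\bar\varepsilon$ | At most $2$ if and only if $\varepsilon\le1/(2e^{1/(2\bar\varepsilon)}-2)$ |

The two terms, which share one updating rule in [11], thus behave differently. Past an exact value, one geometric update gives a constant base for the power term but not for the logarithmic term, for which squaring the parameter suffices. These upper bounds concern a single subproblem with the stated margin, and they do not bound a whole run of EXP-MIP. Since only oracle calls are counted, they also leave aside the numerical difficulties of very small parameters discussed in [11].
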